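\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rall}{r_\delta^{\mathrm{all}}}
\newcommand{\rgrad}{r_\delta^{\mathrm{grad}}}
\newcommand{\rclip}{r_\delta^{\mathrm{clip}}}

\title{Near-Minimaxity of Nonlinear Exponential Smoothing for Lipschitz Trends in Independent Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernardi, Lanconelli and Lauria interpreted simple exponential smoothing as stochastic gradient ascent and showed that it reaches a neighborhood of a Lipschitz trend. For independent, identically distributed noise and a known Lipschitz constant, we compare the neighborhood reached by such recursions with the smallest one that any estimator can guarantee. For every fixed log-concave noise law, suitably tuned exponential smoothing with a centered and clipped increment attains the minimax radius within the factor $\sqrt{3/2}$ as the error probability tends to zero. The factor is sharp: under Laplace noise no order-preserving gradient scheme does better. We also prove a non-asymptotic comparison, uniform over log-concave laws, with leading constant $4/3$. In root mean square, and for a completely arbitrary noise law, gradient schemes are within a factor $7$ of every order-preserving estimator, and of every estimator if the law is log-concave. For centered noise of finite variance, an estimator that selects its scheme from the data achieves the same with factor $30$, without knowing the law.
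\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Simple exponential smoothing (SES), which goes back to \citet{brown}, forecasts a time series $\{X_t\}_{t\in\mathbb N}$ by
\begin{align}\label{ses}
\hat m_{t+1}=\hat m_t+\alpha(X_t-\hat m_t).
\end{align}
It keeps a single number in memory, and yet it is hard to beat in practice; see \citet{gardner}. Its classical justification, due to \citet{muth}, is a particular model for which it is optimal. \citet{bll} proposed another one. They read \eqref{ses} as stochastic gradient ascent on a moving Gaussian log-likelihood, and they bounded its asymptotic mean square error when $X_t$ is the sum of stationary noise and a trend that moves by at most $K$ per step. Their Remarks 2.2 and 2.3 suggest that this point of view should remain appropriate for non-Gaussian noise.

An upper bound leaves open how much is lost by using a gradient recursion instead of the best function of the whole past. Covariances cannot answer this question. For instance, with independent uniform noise the root mean square error of the best SES is of order $K^{1/3}$, while order $K^{1/2}$ is attainable. We show that this loss is due to the choice of objective function, and that the recursive form costs very little. For independent, identically distributed noise and known $K$ we prove the following.
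\begin{enumerate}
\item For each log-concave law, tuned SES with a centered and clipped increment has a confidence radius at most $\sqrt{3/2}\approx1.225$ times the minimax radius over all estimators, in the limit of small error probability. No smaller constant holds for order-preserving gradient schemes. A bound with leading constant $4/3$ holds uniformly in the law and in $K$ (Theorem \ref{t1}).
\item For every law, even one without a density or moments, gradient schemes come within a factor $7$ of all order-preserving estimators in root mean square. For log-concave laws the comparison is with all estimators (Theorem \ref{t2}).
\item If the noise is centered with finite variance, not knowing its law costs only a further constant factor (Theorem \ref{t3}).
\end{enumerate}

The closest earlier work is of three kinds. First, upper bounds for gradient tracking under curvature or smoothness conditions are given by \citet{ll}, \citet{cutler} and \citet{donker}. Optimality results for score-driven filters concern a single update, as in \citet{gorgi}, or compare recursive filters in a high-frequency limit, as in \citet{beutner} and \citet{livieri}. Second, \citet{kl} and \citet{khodadadian} show that linear recursions attain the minimax rates of the Gaussian model. For Gaussian noise, exact minimax constants in supremum norm were found with kernel estimators by \citet{korostelev} and \citet{donoho}. Third, for a location that does not move, \citet{cv} and \citet{wg} attain, up to logarithms or constants, the best rate for each symmetric log-concave law, regular or not, and \citet{feng} determine the convex loss of smallest asymptotic variance. We know of no earlier minimax comparison between a gradient recursion and all estimators of a Lipschitz trend that covers every log-concave law, and of no sharp constant for such a comparison.

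Section \ref{s2} introduces the recursions and Section \ref{s3} states the results. Section \ref{s4} works out three examples. The proofs are in Section \ref{s5}.

\section{Exponential Smoothing and Concave Gradient Ascent}\label{s2}

Let $\Psi$ be the set of nondecreasing, $1$-Lipschitz functions $\psi:\R\to\R$. By a \emph{gradient scheme} we mean a recursion
\begin{align}\label{scheme}
\hat m_{t+1}=\hat m_t+\psi(X_t-\hat m_t),\qquad\psi\in\Psi,
\end{align}
with a deterministic initial value. This is stochastic gradient ascent on the concave objectives $m\mapsto-\int_0^{X_t-m}\psi(y)\,dy$, with the learning rate absorbed in $\psi$. The condition $\psi\in\Psi$ says exactly that the update is nondecreasing in both $\hat m_t$ and $X_t$. It is the nonlinear form of $0\le\alpha\le1$.

Write $[y]_h\coloneqq\max\{-h,\min\{y,h\}\}$. We call \emph{clipped SES} the scheme with
\begin{align}\label{clip}
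\psi(y)=[\alpha(y+c)]_h,\qquad0<\alpha\le1,\quad0<h\le\infty,\quad c\in\R.
\end{align}
Clipped increments are used as a protection against outliers by \citet{cipra} and \citet{gelper}.

We shall construct members of $\Psi$ from implicit gradient steps, as in \citet{toulis} and \citet{lange}. Let $\varphi:\R\to[-\infty,\infty]$ be nondecreasing and finite at some point, and set
\begin{align*}
J(y)\coloneqq\sup\{x:x+\varphi(x)\le y\},\qquad\psi_\varphi(y)\coloneqq y-J(y).
\end{align*}
The function $J$ is finite, nondecreasing and $1$-Lipschitz, so $\psi_\varphi\in\Psi$. Also $\sup|\psi_\varphi|\le\sup|\varphi|$, and
\begin{align}\label{inverse}
J(y)>x\ \Longrightarrow\ y>x+\varphi(x),\qquad J(y)<x\ \Longrightarrow\ y<x+\varphi(x).
\end{align}
For finite continuous $\varphi$, the scheme with $\psi=\psi_\varphi$ solves $\hat m_{t+1}=\hat m_t+\varphi(X_t-\hat m_{t+1})$. A linear $\varphi$ gives SES, and $\varphi(y)=h[(y+c)/s]_1$ gives \eqref{clip} with $\alpha=h/(s+h)$.

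\begin{remark}\label{averaged}
Let $f$ be a log-concave density whose support has length greater than $2s>0$. Then
\begin{align*}
\ell_s(y)\coloneqq\ln\frac{f(y-s)}{f(y+s)}
\end{align*}
is nondecreasing. Where both densities vanish we set $\ell_s=-\infty$ on the left and $\ell_s=+\infty$ on the right. If $f>0$, then
\begin{align*}
\ell_s(X_t-m)=\frac{d}{dm}\int_{m-s}^{m+s}\ln f(X_t-x)\,dx,
\end{align*}
which is a multiple of the gradient of a locally averaged log-likelihood. This is the gradient behind our uniform bound. For Gaussian $f$ it is linear and returns SES. Likelihood ratios between two shifts were used to estimate a fixed location by \citet{huber}.
\end{remark}

\section{Assumptions and statement of the main results}\label{s3}

\begin{assumption}[Independent noise]\label{a1}
We observe $X_t=m_t^\star+\epsilon_t$, $t\in\mathbb N$, where the trend $\{m_t^\star\}$ is deterministic and the $\epsilon_t$ are independent copies of a real random variable $\epsilon$ with law $P$.
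\end{assumption}

\begin{assumption}[Lipschitz trend]\label{a2}
For a known $K>0$ we have $|m_{t+1}^\star-m_t^\star|\le K$ for all $t\in\mathbb N$.
\end{assumption}

Assumption \ref{a2} is the condition on the trend in \citet{bll}; such trends will be called \emph{admissible}. Assumption \ref{a1} is more restrictive than theirs as to dependence, and less so as to moments.

An \emph{estimator} is a sequence of measurable functions $\hat m_t$ of $X_1,\dots,X_{t-1}$, and possibly of auxiliary randomness independent of the noise. Its error is
\begin{align*}
e_t\coloneqq m_t^\star-\hat m_t.
\end{align*}
The error $m_t^\star-\hat m_{t+1}$ studied by \citet{bll} differs from $e_{t+1}$ by at most $K$. For $0<\delta<1/2$, the \emph{radius} of an estimator is the infimum of the numbers $r$ such that
\begin{align*}
\limsup_{t\to\infty}\max\{\Pb(e_t>r),\Pb(e_t<-r)\}\le\delta\quad\text{for every admissible trend.}
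\end{align*}
Let $\rall\le\rgrad\le\rclip$ be the infima of the radius over all estimators, over gradient schemes, and over clipped SES. In each class the choice may depend on $P$, $K$ and $\delta$. Finally, put
\begin{align*}
L_\delta\coloneqq\ln\frac1{2\delta}-\ln\Big(1+\ln\frac1{2\delta}\Big)>0,\qquad\tau_\delta\coloneqq\sqrt{\frac{\ln(1/\delta)}{L_\delta}}.
\end{align*}
Note that $\tau_\delta\ge1$ and that $\tau_\delta\to1$ as $\delta\to0$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $P$ have a log-concave density $f$.
\begin{enumerate}
\item[(a)] For every $0<\delta<1/2$,
\begin{align*}
\rgrad\le\frac43\,\tau_\delta\,\rall+\frac K3.
\end{align*}
\item[(b)] For fixed $f$ and $K$,
\begin{align*}
\limsup_{\delta\to0}\frac{\rclip}{\rall}\le\sqrt{\frac32}.
\end{align*}
\item[(c)] If $f(x)=\frac12e^{-|x|}$, then $\lim_{\delta\to0}\rgrad/\rall=\sqrt{3/2}$ for every $K$.
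\end{enumerate}
\end{theorem}

No symmetry, smoothness, strong concavity or finite Fisher information is required. The limit in (b) is governed by the tails of $f$, and we do not claim that it is uniform. Part (a) is uniform, so it also covers $K\to0$, where the fine structure of $f$ decides the rate. We do not know whether the constant $4/3$ in (a) can be lowered to $\sqrt{3/2}$.

We turn to the mean square criterion
\begin{align*}
\mathcal R(\hat m)\coloneqq\sup_{m^\star\text{ admissible}}\ \limsup_{t\to\infty}\ (\E[e_t^2])^{1/2}.
\end{align*}
An estimator is \emph{order-preserving} if each $\hat m_t$ is nondecreasing in every observation. Examples are gradient schemes, moving averages with nonnegative weights, and running medians, trimmed means and midranges. For an arbitrary law $P$ define
\begin{align}
B(u)&\coloneqq\sup_g\Big\{-\frac12\ln\Big(\E[e^{-g(\epsilon+u)}]\,\E[e^{g(\epsilon-u)}]\Big)\Big\}\in[0,\infty],\qquad u\ge0,\label{B}\\
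\rho(K)&\coloneqq K+\inf_{s>0}\Big\{s+\frac{2K}{B(s)}\Big\},\label{rho}
\end{align}
where $g$ ranges over bounded nondecreasing functions. Taking multiples of the sign function shows that $B(u)\to\infty$ as $u\to\infty$, so $\rho(K)$ is finite. For a log-concave density, Lemma \ref{pair} identifies $B$ with the Bhattacharyya distance between two shifts:
\begin{align}\label{bhat}
B(u)=-\ln\int\sqrt{f(y-u)f(y+u)}\,dy.
\end{align}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, with $P$ arbitrary. Then
\begin{align*}
\frac{\rho(K)}7\le\inf_{\hat m\text{ order-preserving}}\mathcal R(\hat m)\le\inf_{\hat m\text{ gradient scheme}}\mathcal R(\hat m)\le\rho(K).
\end{align*}
If $P$ has a log-concave density, then $\mathcal R(\hat m)\ge\rho(K)/7$ for every estimator.
\end{theorem}

\begin{theorem}\label{t3}
There is an estimator, depending only on $K$, such that under Assumptions \ref{a1} and \ref{a2}
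\begin{align*}
\mathcal R(\hat m)\le3\sqrt2\,\rho(K)
\end{align*}
for every law $P$ with mean zero and finite variance. Its risk is therefore at most $30$ times that of any order-preserving estimator that knows $P$, and of any estimator that knows $P$ if $P$ has a log-concave density.
\end{theorem}

The estimator of Theorem \ref{t3} uses the past to select a gradient scheme and runs it on a recent window, so it stores more than one number. The constants $7$ and $30$ are not claimed to be optimal.

\begin{remark}
The comparison with all estimators fails for general laws. Let $P$ be uniform on $\{1,\dots,N\}$, $N\ge2$, and let $K\le1/(4N)$. The observations modulo $1$ reveal every increment of the trend, and averaging then recovers $m_1^\star$. So risk $K$ is attainable. On the other hand, for $s\le1/2$ and nondecreasing $g$ we have $g(i+s)\le g(i+1-s)$, and the Cauchy--Schwarz inequality gives $B(s)\le-\ln(1-1/N)\le1/(N-1)$. Hence $\rho(K)\ge2(N-1)K$.
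\end{remark}

\section{Examples}\label{s4}

\subsection{The Gaussian case}

For $P=\mathcal N(0,\sigma^2)$ we have $B(u)=u^2/(2\sigma^2)$ and $\rho(K)=K+3(\sigma^2K)^{1/3}$. Here the lemmas of Section \ref{s5} give a better constant, with no clipping. Lemma \ref{chernoff} shows that $v^3/(6\sigma^2)>K\ln(1/\delta)$ whenever $v>\tau_\delta(\rall-K/2)$. Condition \eqref{cramer} holds for $g(y)=y/s$ and $\lambda_\pm(z)=2s(z-s)/\sigma^2$, $z>s$. If $R=(9/8)^{1/3}v$ and $s=R/3$, then $\int_s^R\lambda_\pm=v^3/(6\sigma^2)$. By Lemma \ref{tail}, with $s_\pm$ slightly larger than $s$, the infimum over $\alpha$ of the radius of SES is at most
\begin{align*}
(9/8)^{1/3}\,\tau_\delta\,\rall+K/2,\qquad(9/8)^{1/3}\approx1.04.
\end{align*}

\subsection{The uniform case}

For $P$ uniform on $[-1,1]$ we have $B(u)=-\ln(1-u)$ for $u<1$, so $\rho(K)\sim2\sqrt{2K}$ as $K\to0$. The squared risk of SES is $\frac{\alpha}{3(2-\alpha)}+\frac{K^2}{\alpha^2}$, so its risk is at best of order $K^{1/3}$. The gradient of the log-likelihood itself vanishes wherever it is defined. Remark \ref{averaged} leads instead to
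\begin{align*}
\psi(y)=\operatorname{sign}(y)\,(|y|-1+s)_+.
\end{align*}
With $s=\sqrt{2K}$, the computation \eqref{mse} shows that this scheme attains the minimax order $K^{1/2}$.

\subsection{The autoregressive case}

Some dependence can be handled by prewhitening. Let $\epsilon_t=\theta\epsilon_{t-1}+\eta_t$ be stationary, with $0<\theta<1$ and independent, identically distributed innovations having a log-concave density. Compute $\rho(K)$ for the law of $\eta_t/(1-\theta)$, and put $d=\theta K/(1-\theta)$. The series
\begin{align*}
Y_t=\frac{X_t-\theta X_{t-1}}{1-\theta},\qquad t\ge2,
\end{align*}
differs from $m_t^\star+\eta_t/(1-\theta)$ by at most $d$. Changing all inputs of \eqref{scheme} by at most $d$ changes its output by at most $d$. So the infimum of the risk of gradient schemes run on $\{Y_t\}$ is at most $\rho(K)+d$.

Conversely, take data $\{Y_t\}$ from the independent model with an admissible trend starting at zero; our lower bounds use only such trends. Draw $X_1$ independently from the stationary noise law and set $X_t=\theta X_{t-1}+(1-\theta)Y_t$. This produces the autoregressive model, with an admissible trend that stays within $d$ of the original one. Hence every estimator has risk at least $\rho(K)/7-d$. Since $B(s)\to0$ as $s\to0$, we have $d=o(\rho(K))$ as $K\to0$.

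\section{Proof of the main results}\label{s5}

We use the following theorem of \citet{prekopa}: if $F(x,y)$ is log-concave on $\R\times\R^n$, then $x\mapsto\int F(x,y)\,dy$ is log-concave.

\subsection{A tail bound for gradient schemes}

The first lemma combines the exponential bound of \citet{kingman} with the duality for monotone recursions of \citet{siegmund} and \citet{as}. Since an implicit step has an explicit inverse, the exponent can be allowed to grow with the size of the error.

\begin{lemma}\label{tail}
Let $\bar K>K$, let $g:\R\to[-\infty,\infty]$ be nondecreasing and finite at some point, and run \eqref{scheme} with $\psi=\psi_{\bar Kg}$. Suppose that $s_\pm\in\R$, $\lambda_0>0$, and that $\lambda_\pm:(s_\pm,\infty)\to[\lambda_0,\infty)$ are nondecreasing functions with
\begin{align}\label{cramer}
\E\exp\big\{\lambda_\pm(z)\big(1\mp g(\epsilon\pm z)\big)\big\}\le1,\qquad z>s_\pm.
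\end{align}
Put $\kappa=e^{-\lambda_0(1-K/\bar K)}<1$. Then, for every admissible trend, $t\ge1$ and $z\ge s_\pm$,
\begin{align}\label{tailbound}
\Pb(\pm e_t>K+z)\le\exp\Big\{-\frac1{\bar K}\int_{s_\pm}^z\lambda_\pm\Big\}+\kappa^{t-1}e^{\lambda_0(|e_1|-z)/\bar K}.
\end{align}
If moreover $z_\pm>s_\pm$ satisfy $\int_{s_\pm}^{z_\pm}\lambda_\pm\ge\bar K\ln(1/\delta)$, then the scheme built from a translate of $g$ has radius at most $K+(z_++z_-)/2$.
\end{lemma}

\begin{proof}
We treat the upper sign; the other is symmetric. We have $X_t-\hat m_{t+1}=J(e_t+\epsilon_t)$. If $e_{t+1}>K+z$, then $m_t^\star-\hat m_{t+1}>z$, that is, $J(e_t+\epsilon_t)>z+\epsilon_t$. By \eqref{inverse} this implies $e_t>z+\bar Kg(z+\epsilon_t)$. Since $e_t$ and $\epsilon_t$ are independent, $H_t(z)\coloneqq\Pb(e_t>K+z)$ satisfies
\begin{align}\label{dual}
H_{t+1}(z)\le\E[H_t(Z)],\qquad Z\coloneqq z+\bar Kg(z+\epsilon)-K.
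\end{align}
Let $V(z)=\bar K^{-1}\int_{s_+}^z\lambda_+$ for $z>s_+$, and $V(z)=0$ otherwise. This function is convex on $\R$. Fix $z>s_+$. By \eqref{cramer}, $Z>-\infty$ almost surely, and convexity gives
\begin{align*}
V(Z)\ge V(z)+\lambda_+(z)\big(g(z+\epsilon)-1\big).
\end{align*}
Hence $\E[e^{-V(Z)}]\le e^{-V(z)}$. By Jensen's inequality, \eqref{cramer} remains true with $\lambda_0$ in place of $\lambda_+(z)$, so $\E[e^{-\lambda_0Z/\bar K}]\le\kappa e^{-\lambda_0z/\bar K}$.

The inequality $H_t(z)\le e^{-V(z)}+\kappa^{t-1}e^{\lambda_0(|e_1|-z)/\bar K}$ is immediate if $t=1$ or $z\le s_+$. By \eqref{dual} it follows for all $t$ and $z$ by induction. Finally, replacing $g$ by $g(\cdot+c)$ replaces $z_\pm$ by $z_\pm\mp c$, and we take $c=(z_+-z_-)/2$.
\end{proof}

\subsection{A lower bound on the radius}

Our lower bounds use the two-point method; see \citet{dl}. Given $r>0$, set
\begin{align*}
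u_k=(r-kK)_+,\qquad n=\lceil r/K\rceil.
\end{align*}
Suppose that the trend has been fixed up to time $t-n$, where it equals $c$. It has the two admissible continuations
\begin{align}\label{ramps}
m^\pm_{t-k}=c\pm u_k,\qquad0\le k\le n.
\end{align}
The law of $e_t$ depends only on the trend up to time $t$. Suppose that, whatever the earlier trend, one of the two continuations gives an expected loss of at least $b$ at time $t$. Starting from $m_1^\star=0$ and repeatedly appending the worse continuation, we obtain a single admissible trend with expected loss at least $b$ at infinitely many times. It is therefore enough to compare the two trends \eqref{ramps}.

Until the end of the proof of Theorem \ref{t1}, $f$ is log-concave. For weights $w_+,w_->0$ with $w_++w_-=1$, let
\begin{align*}
C(u)\coloneqq-\ln\int f(y-u)^{w_+}f(y+u)^{w_-}\,dy\in[0,\infty].
\end{align*}
By Pr\'ekopa's theorem $C$ is convex, and $C(0)=0$. So $C$ is nondecreasing on $[0,\infty)$, and
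\begin{align}\label{scaling}
C(\mu u)\ge\mu C(u),\qquad\int_0^{\mu u}C\ge\mu^2\int_0^uC\qquad(\mu\ge1,\ u\ge0).
\end{align}

\begin{lemma}\label{chernoff}
If $v>\tau_\delta(\rall-K/2)$, then there are weights $w_\pm$ for which
\begin{align*}
\int_0^vC>K\ln(1/\delta).
\end{align*}
Moreover, if the support of $f$ has length $2b\le\infty$, then $\liminf_{\delta\to0}\rall\ge K+b$.
\end{lemma}

\begin{proof}
Let $r>\rall$, and take an estimator with radius less than $r$. Let $f_\pm(y)=\prod_{k=1}^{n-1}f(y_k\mp u_k)$. These are the densities, centered at $c$, of the observations that distinguish the trends \eqref{ramps}. The probability of $\{\hat m_t\le c\}$ under $m^+$ and that of $\{\hat m_t>c\}$ under $m^-$ add up to at least $\int\min(f_+,f_-)$. On these events $e_t\ge r$ and $e_t\le-r$, respectively. Therefore
\begin{align}\label{overlap}
\int\min(f_+,f_-)\le2\delta.
\end{align}
The left side equals $1$ if $r\le K$, and it is positive if $r<K+b$. This proves $\rall\ge K$ and the last assertion.

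We claim that, for some weights,
\begin{align}\label{claim}
\int f_+^{w_+}f_-^{w_-}\le2\delta\Big(1+\ln\frac1{2\delta}\Big)=e^{-L_\delta}.
\end{align}
Let $M(x)=\int\min(f_+,e^xf_-)$. If $M(0)=0$, the claim is trivial. Otherwise $\ln M$ is finite, and it is concave by Pr\'ekopa's theorem. Since $M(x)$ is nondecreasing and $e^{-x}M(x)$ is nonincreasing, $\ln M$ has a supergradient $w\in[0,1]$ at zero. By \eqref{overlap},
\begin{align*}
M(x)\le\min\{2\delta e^{wx},1,e^x\}.
\end{align*}
If $0<w<1$, the identity $p^{1-w}q^w=w(1-w)\int_\R e^{-wx}\min(p,e^xq)\,dx$ gives
\begin{align*}
\int f_+^{1-w}f_-^w\le w(1-w)\int_\R\min\{2\delta,e^{-wx},e^{(1-w)x}\}\,dx=e^{-L_\delta}.
\end{align*}
If $w=0$, letting $x\to\infty$ gives $\int_{\{f_->0\}}f_+\le2\delta<e^{-L_\delta}$. This integral is the limit of the left side of \eqref{claim} as $w_-\to0$, so a small $w_-$ works. The case $w=1$ is symmetric.

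Inequality \eqref{claim} says that $\sum_{k\ge1}C(u_k)\ge L_\delta$. The convex function $u\mapsto C(u_+)$ is bounded at each point by its average over a centered interval of length $K$. Hence $\int_0^{r-K/2}C\ge KL_\delta$. Choose $r>\rall$ with $\tau_\delta(r-K/2)<v$ and apply \eqref{scaling}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}(a)}

Fix weights $w_\pm$ and $s>0$ with $0<C(s)<\infty$. For $z>s$ let $\mu=(z+s)/(2s)>1$. The point $y-s$ is the convex combination of $y-z$ and $y+s$ with weights $1/\mu$ and $1-1/\mu$. Thus $f(y-s)^\mu\ge f(y-z)f(y+s)^{\mu-1}$, and wherever $f(y-z)>0$ we get
\begin{align*}
f(y-z)\,e^{-\mu w_-\ell_s(y)}\le f(y-z)^{w_+}f(y+s)^{w_-}.
\end{align*}
This includes the case $f(y+s)=0$, because then $\ell_s(y)=+\infty$. The right side integrates to $e^{-C(\mu s)}\le e^{-\mu C(s)}$. Together with the mirror image of this argument, we obtain
\begin{align*}
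\E[e^{-\mu w_-\ell_s(\epsilon+z)}]\le e^{-\mu C(s)},\qquad\E[e^{\mu w_+\ell_s(\epsilon-z)}]\le e^{-\mu C(s)}.
\end{align*}
These are conditions \eqref{cramer} for $s_\pm=s$ and
\begin{align*}
g=\frac{2w_+w_-}{C(s)}\,\ell_s+w_--w_+,\qquad\lambda_\pm(z)=\frac{C(s)}{2w_\pm}\cdot\frac{z+s}{2s}.
\end{align*}
Let $\bar K>K$ and $\Lambda=\bar K\ln(1/\delta)$. Then $\int_s^{z_\pm}\lambda_\pm=\Lambda$ when $(z_\pm+s)^2=4s^2+8w_\pm s\Lambda/C(s)$. Lemma \ref{tail} and the concavity of the square root yield
\begin{align}\label{radius}
\rgrad\le K+2\sqrt{s^2+s\Lambda/C(s)}-s.
\end{align}

Now let $v>\tau_\delta(\rall-K/2)$. Take the weights of Lemma \ref{chernoff}, and take $\bar K$ so close to $K$ that $\int_0^vC\ge\Lambda$. We show that $\rgrad\le K+R$, where $R=4v/3$.

If $C(v)=\infty$, the support of $f$ has length at most $2v$. With $c$ its midpoint, the scheme $\hat m_{t+1}=X_t-c$ has radius at most $K+v$.

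If $C(v)<\infty$, then by \eqref{radius} it is enough to find $s\in(0,v]$ with
\begin{align*}
C(s)\ge\frac{4s\Lambda}{(R+s)^2-4s^2}=\Lambda\Big(\frac1{R-s}-\frac1{R+3s}\Big).
\end{align*}
Suppose there is none. Then $C(R/3)\le\Lambda/R$, so $\int_0^{R/3}C\le\Lambda/6$ by convexity. Integrating the reversed inequality over $[R/3,3R/4]$ gives
\begin{align*}
\int_0^vC\le\Lambda\Big(\frac16+\ln\frac83-\frac13\ln\frac{13}8\Big)<0.99\,\Lambda,
\end{align*}
a contradiction. Letting $v$ decrease, we conclude that $\rgrad\le K+\frac43\tau_\delta(\rall-K/2)$. This implies (a), because $\tau_\delta\ge1$. \qed

\subsection{Proof of Theorem \ref{t1}(b)}

For a nonnegative nondecreasing function $T$ and $D>0$, define the nondecreasing function
\begin{align*}
\mathcal G_DT(q)\coloneqq\inf_{0<\xi\le1}\frac{T(q+\xi D)}{\xi}.
\end{align*}
The constant $\sqrt{3/2}$ comes from the following inequality.

\begin{lemma}\label{convex}
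Let $C:[0,\infty)\to[0,\infty)$ be convex with $C(0)=0$. Let $v>0$ and $R=\sqrt{3/2}\,v$. Then there is $D\in(0,2R)$ such that
\begin{align*}
\int_0^{R-D/2}\mathcal G_DC\ge2\int_0^vC.
\end{align*}
\end{lemma}

\begin{proof}
Write $I(x)=\int_0^xC$. The case $I(v)=0$ is trivial. By scaling we may assume that $R=1$, $v=\sqrt{2/3}$ and $I(v)=1/3$.

If $L$ is affine, $L\le C$ on $[q,\infty)$ and $L(q)\ge0$, then $C(q+\xi D)\ge\xi L(q+D)$. Hence
\begin{align}\label{line}
\mathcal G_DC(q)\ge L(q+D).
\end{align}
The tangent at $q$ gives $\mathcal G_DC(q)\ge C(q)+DC'(q)$ almost everywhere, so
\begin{align}\label{basic}
\int_0^x\mathcal G_DC\ge I(x)+DC(x).
\end{align}
If $C(v)\ge10/11$, take $D=2(1-v)>11/30$; then \eqref{basic} with $x=v$ proves the lemma. Assume now that $C(v)<10/11$, and take $D=2/3$. Put $\beta=C(1/2)$, and let $L$ be the left tangent of $C$ at $v$.

\emph{Case 1: $L(1/2)\ge0$.} We use \eqref{basic} on $[0,1/2]$ and \eqref{line} on $[1/2,2/3]$ to get
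\begin{align*}
\int_0^{2/3}\mathcal G_DC-2I(v)\ge I(1/2)+\tfrac23C(1/2)+\tfrac16L(5/4)-2I(v).
\end{align*}
The right side is linear in $C$. On $[0,v]$ the function $C$ is a positive mixture of the functions $(x-k)_+$, $0\le k<v$, so it suffices to check that the right side is nonnegative for these. For $k\le1/2$ it equals
\begin{align*}
\tfrac23-\tfrac43k+\tfrac12k^2-(v-k)^2=k\big(2v-\tfrac43-\tfrac k2\big)\ge0.
\end{align*}
For $k>1/2$ it equals $\frac16(\frac54-k)-(v-k)^2$. This is nonnegative because $v-k<1/3$ and $2(v-k)\le\frac54-k$.

\emph{Case 2: $L(1/2)<0$.} Let $a=\inf_{x>1/2}C(x)/(x-1/2)$. Since $L(x)/(x-1/2)$ is increasing and $L(v)=C(v)$, the infimum may be restricted to $x\le v$. As $C(x)\ge2\beta x$ for $x\ge1/2$, we get $a\ge2\beta v/(v-1/2)\ge5\beta$. Using \eqref{basic} on $[0,1/2]$ and the line $a(x-1/2)$ in \eqref{line} on $[1/2,2/3]$,
\begin{align*}
\int_0^{2/3}\mathcal G_DC\ge I(1/2)+\frac{2\beta}3+\frac a8\ge\Big(I(1/2)+\frac\beta6\Big)+\frac{9\beta}8.
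\end{align*}
By convexity and $v-1/2<1/3$ we have $\frac13=I(v)\le I(1/2)+\frac16(\beta+\frac{10}{11})$, that is, $I(1/2)+\beta/6\ge2/11$. Since $I(1/2)\le\beta/4$, this also gives $\beta\ge24/55$. The last display is therefore at least $\frac2{11}+\frac{27}{55}=\frac{37}{55}>\frac23$.
\end{proof}

We now prove (b). If the support of $f$ has finite length $2b$ and midpoint $c$, the clipped SES $\hat m_{t+1}=X_t-c$ has radius at most $K+b$. By Lemma \ref{chernoff} the ratio in (b) then tends to $1$.

Assume that the support is unbounded. Then $C$ is finite for all weights, and $\rall\to\infty$ by Lemma \ref{chernoff}. Also $\rall=O(\sqrt{\ln(1/\delta)})$, by \eqref{radius} with $s=1$ and $w_\pm=1/2$.

\emph{Step 1: choice of the parameters.} Fix $\zeta\in(0,1)$ and set
\begin{gather*}
\bar K=(1+\zeta)K,\qquad a=\frac{1-\zeta}{2(1+\zeta)},\qquad\Gamma=\frac{\ln(1/\zeta)}{a\zeta},\\
M=\frac{\bar K\ln(1/\delta)}a,\qquad v=\sqrt{\frac{(1+\zeta)^3}{1-\zeta}}\;\tau_\delta\,\rall,\qquad R=\sqrt{\frac32}\,v.
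\end{gather*}
By Lemma \ref{chernoff} and \eqref{scaling} there are weights with $2\int_0^vC\ge(1+\zeta)M$. Take $D$ from Lemma \ref{convex}, and put $s=D/2$ and $G=\mathcal G_DC$. Since $R=o(M)$, for all small $\delta$ we have
\begin{align}\label{budget}
\int_0^{R-s}(G-2\Gamma)_+\ge(1+\zeta)M-2\Gamma R>M.
\end{align}

\emph{Step 2: the tails of clipped SES.} For $x\in\R$ let $T_\pm(x)=-\ln\Pb(\mp\epsilon\ge x)$, and let $G_\pm=\mathcal G_DT_\pm$. The functions $G_\pm$ tend to $0$ at $-\infty$ and to $\infty$ at $+\infty$. The variables $T_\pm(\mp\epsilon)$ are standard exponential.

Take $g(y)=(1+\zeta)[y/s]_1$. For $z=q+s$,
\begin{align*}
1\mp g(\epsilon\pm z)=2(1+\zeta)\xi_\pm-\zeta,\qquad\xi_\pm\coloneqq\min\{1,(\mp\epsilon-q)_+/D\}.
\end{align*}
When $\xi_\pm>0$ we have $\xi_\pm G_\pm(q)\le T_\pm(\mp\epsilon)$, by the definition of $G_\pm$. So every finite $\lambda$ with $a\Gamma\le\lambda\le aG_\pm(q)$ satisfies
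\begin{align*}
\E\exp\{\lambda(1\mp g(\epsilon\pm z))\}\le e^{-\zeta\lambda}\,\E\big[e^{(1-\zeta)T_\pm(\mp\epsilon)}\big]=\frac{e^{-\zeta\lambda}}\zeta\le1.
\end{align*}
Define the finite numbers
\begin{align*}
Q_\pm\coloneqq\inf\Big\{Q:\int_{-\infty}^QG_\pm\mathbf 1_{\{G_\pm\ge\Gamma\}}>M\Big\}.
\end{align*}
Apply Lemma \ref{tail} with $\lambda_\pm(z)=a\min\{G_\pm(z-s),N\}$ on the half-lines where $G_\pm(z-s)\ge\Gamma$. For any $z_\pm>Q_\pm+s$, its integral condition holds once $N$ is large. Translates of $g$ give clipped SES, so
\begin{align}\label{rclip}
\rclip\le K+s+\frac{Q_++Q_-}2.
\end{align}

\emph{Step 3: comparison of $G_\pm$ with $G$.} We claim that for real $x_\pm$ with $u=(x_++x_-)/2\ge0$,
\begin{align}\label{tails}
C(u)\le w_+T_+(x_+)+w_-T_-(x_-).
\end{align}
We may assume that the right side is finite. Then $-x_+\le x_-$ are interior points of the support. Put $y_0=u-x_+$ and $k=f(y_0-u)/f(y_0+u)\in(0,\infty)$. The ratio $f(y-u)/f(y+u)$ is at most $k$ for $y\le y_0$ and at least $k$ for $y\ge y_0$. Splitting at $y_0$ the integral that defines $C(u)$, we get
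\begin{align*}
e^{-C(u)}\ge k^{-w_-}e^{-T_+(x_+)}+k^{w_+}e^{-T_-(x_-)}.
\end{align*}
The sum dominates the geometric mean of its two terms with weights $w_+,w_-$, which proves \eqref{tails}.

Set $A_\pm=2w_\pm G_\pm$. Let $q=(q_++q_-)/2\ge0$ and let $\xi_\pm\in(0,1]$ be arbitrary numbers. By \eqref{tails} and the definition of $G$,
\begin{align*}
2w_+T_+(q_++\xi_+D)+2w_-T_-(q_-+\xi_-D)\ge(\xi_++\xi_-)\,G(q).
\end{align*}
It follows that
\begin{align}\label{max}
\max\{A_+(q_+),A_-(q_-)\}\ge G(q).
\end{align}

\emph{Step 4: conclusion.} For $\gamma>0$ let $p_\pm(\gamma)=\inf\{q\in\R:A_\pm(q)\ge\gamma\}$ and $p(\gamma)=\inf\{q\ge0:G(q)\ge\gamma\}$. By \eqref{max}, $p_++p_-\le2p$.

Suppose that $Q_++Q_->2(R-s)$, and choose $q_\pm<Q_\pm$ with $q_++q_-=2(R-s)$. By Fubini's theorem,
\begin{align*}
2\int_0^{R-s}(G-2\Gamma)_+&=\int_{2\Gamma}^\infty\big(q_++q_--2p(\gamma)\big)_+\,d\gamma\\
&\le\sum_\pm\int_{2\Gamma}^\infty\big(q_\pm-p_\pm(\gamma)\big)_+\,d\gamma=\sum_\pm\int_{-\infty}^{q_\pm}(A_\pm-2\Gamma)_+.
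\end{align*}
Since $(A_\pm-2\Gamma)_+\le2w_\pm G_\pm\mathbf 1_{\{G_\pm\ge\Gamma\}}$, the last sum is at most $2w_+M+2w_-M=2M$. This contradicts \eqref{budget}. Hence \eqref{rclip} gives $\rclip\le K+R$. Divide by $\rall$, let $\delta\to0$, and then let $\zeta\to0$. \qed

\subsection{Proof of Theorem \ref{t1}(c)}

Write $E=\ln(1/\delta)$. In view of (b), it suffices to prove that
\begin{align}\label{laplace}
(\rall)^2\le(2+o(1))KE,\qquad(\rgrad)^2\ge(3-o(1))KE.
\end{align}

For the first bound we adapt the estimator of \citet{huber}. Given $r>K$, let $\hat m_t$ be the largest zero of the continuous nonincreasing function
\begin{align*}
S(x)=\sum_{k=1}^{n-1}[X_{t-k}-x]_{u_k},
\end{align*}
with $u_k$ and $n$ as in \eqref{ramps}. If $e_t>r$, then $0\ge S(m_t^\star-r)\ge\sum_k[\epsilon_{t-k}+u_k]_{u_k}$. A direct computation gives $\E[e^{-[\epsilon+u]_u}]=(1+u)e^{-u}$. By Markov's inequality,
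\begin{align*}
\Pb(e_t>r)\le\prod_{k=1}^{n-1}(1+u_k)e^{-u_k}=\exp\Big\{-\frac{r^2}{2K}+O(r\ln r)\Big\}\qquad(r\to\infty).
\end{align*}
The other tail is symmetric. This proves the first bound in \eqref{laplace}.

For the second, suppose that $\psi\in\Psi$ has radius less than $R$, where $R^2\le3KE$. Fix $\zeta\in(0,1)$ and put $h=(1-\zeta)K$. Implied constants depend only on $K$ and $\zeta$. Under the trend $m_t^\star=Kt$,
\begin{align*}
e_{t+1}=e_t+K-\psi(e_t+\epsilon_t),
\end{align*}
which is nondecreasing in $e_t$ and nonincreasing in $\epsilon_t$. For large $t$ we have $\Pb(e_t\ge-R)\ge1/2$.

If $e_t\ge x$ and $\psi(x)\le h$, the event $\{\epsilon_t\le0\}$ forces $e_{t+1}\ge x+\zeta K$. If we had $\psi(R)\le h$, then $O(\sqrt E)$ consecutive such events would carry the error from $-R$ to beyond $R$. This would give $\delta\ge e^{-O(\sqrt E)}$, which is false for small $\delta$. So $\psi(R)>h$, and the trend $-Kt$ shows in the same way that $\psi(-R)<-h$. Choose $-R<y_-<y_+<R$ with $\psi(y_\pm)=\pm h$, and let $D=y_+-y_-$.

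Return to the trend $Kt$. As before, $O(\sqrt E)$ events of probability $1/2$ carry the error from $-R$ to at least $y_+$. If $e_t\ge x\ge y_+$, the event $\{\epsilon_t\le y_--x\}$ has probability $\frac12e^{-(x-y_-)}$ and forces $e_{t+1}\ge x+K+h$. Use these events successively at the points $x_j=y_++j(K+h)\le R$, $j\ge0$. The error then exceeds $R$, so
\begin{align*}
E\le\sum_j(x_j-y_-)+O(\sqrt E)\le\frac{(R-y_-)^2-D^2}{2(2-\zeta)K}+O(\sqrt E).
\end{align*}
The trend $-Kt$ gives the same bound with $R+y_+$ in place of $R-y_-$. The smaller of these two positive numbers is at most $R+D/2$, and $(R+D/2)^2-D^2\le4R^2/3$. Hence $R^2\ge\frac32(2-\zeta)KE-O(\sqrt E)$. Letting $\delta\to0$ and then $\zeta\to0$ proves \eqref{laplace}. \qed

\subsection{Proof of Theorem \ref{t2}}

\emph{Upper bound.} Fix $s>0$ and $0<b<B(s)$. Choose $g$ in \eqref{B} with value at least $b$, and add a constant to it so that both expectations in \eqref{B} are at most $e^{-b}$. Since $g$ is nondecreasing, $g/b$ satisfies \eqref{cramer} with $s_\pm=s$ and $\lambda_\pm\equiv b$. Let $a=\bar K/b$. Integrating \eqref{tailbound} gives
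\begin{align}\label{mse}
\E[e_t^2]&\le(K+s)^2+4\int_0^\infty(K+s+x)e^{-x/a}\,dx+o(1)\notag\\
&=(K+s+2a)^2+o(1)
\end{align}
as $t\to\infty$, uniformly over admissible trends and over $e_1$ in a bounded set. Let $b\uparrow B(s)$ and $\bar K\downarrow K$, and take the infimum over $s$. Note that the functions $\psi$ used here are bounded.

For the lower bound we use the isotonic projection; see \citet{barlow}. Let $\mathcal A(Q,Q')=\int\sqrt{dQ\,dQ'}$ denote the Hellinger affinity.

\begin{lemma}\label{pair}
Let $u\ge0$, and let $P_\pm$ be the laws of $\epsilon\pm u$. There are a law $Q_+$ stochastically larger than $P_+$ and a law $Q_-$ stochastically smaller than $P_-$ such that $\mathcal A(Q_+,Q_-)\ge e^{-B(u)}$. If $P$ has a log-concave density, one can take $Q_\pm=P_\pm$, and \eqref{bhat} holds.
\end{lemma}

\begin{proof}
Let $\nu=P_++P_-$ and $\pi=dP_+/d\nu$. By Helly's selection theorem there is a nondecreasing $\pi^*:\R\to[0,1]$ nearest to $\pi$ in $L^2(\nu)$. It is also nearest among all bounded nondecreasing functions, because truncation to $[0,1]$ does not increase the distance. Perturbing $\pi^*$ in a bounded nondecreasing direction $h$ gives $\int h(\pi-\pi^*)\,d\nu\le0$. If $h$ is a Lipschitz function of $\pi^*$, small perturbations of both signs are allowed, and the integral vanishes.

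Set $dQ_+=\pi^*d\nu$ and $dQ_-=(1-\pi^*)d\nu$. By the above, these are probability laws with the stated orderings. Moreover, Lipschitz functions of $\pi^*$ have the same mean under $Q_\pm$ as under $P_\pm$. For $g_N=\big[\frac12\ln\frac{\pi^*}{1-\pi^*}\big]_N$, both $\int e^{-g_N}dP_+$ and $\int e^{g_N}dP_-$ are therefore at most $\mathcal A(Q_+,Q_-)+e^{-N}$. Letting $N\to\infty$ gives $e^{-B(u)}\le\mathcal A(Q_+,Q_-)$.

For a log-concave density $\pi$ is already nondecreasing, so $Q_\pm=P_\pm$. The reverse inequality $\mathcal A(P_+,P_-)\le e^{-B(u)}$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\emph{Lower bound.} Use the trends \eqref{ramps} with $r=nK$. Their mean square errors at time $t$ are at least $\E[(c+r-\hat m_t)_+^2]$ and $\E[(\hat m_t-c+r)_+^2]$, respectively. Replace the law of each $X_{t-k}-c$, $1\le k<n$, by the corresponding law $Q_\pm$ of Lemma \ref{pair}. If the estimator is order-preserving, this can only decrease the two expectations. If the density is log-concave, nothing is replaced, and the estimator may be arbitrary.

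Let $q_\pm$ be the resulting joint densities with respect to a common measure. The two positive parts add up to at least $2r$. So the average of the two mean square errors is at least
\begin{align*}
r^2\int\frac{2q_+q_-}{q_++q_-}\ge r^2\Big(\int\sqrt{q_+q_-}\Big)^2,
\end{align*}
by the Cauchy--Schwarz inequality. Affinities multiply over independent coordinates, and thus
\begin{align}\label{lower}
\mathcal R(\hat m)\ge nK\exp\Big\{-\sum_{j=1}^{n-1}B(jK)\Big\}\qquad\text{for every }n\ge1.
\end{align}
Let $N=\rho(K)/K$. If $N\le7$, take $n=1$. Otherwise put $M=N-1/2$. The intervals $[5n/2,15n/4]$, $n\ge2$, cover $[5,\infty)$, so we can choose $n$ with $x\coloneqq n/M\in[4/15,2/5]$. By \eqref{rho}, $B(jK)\le2/(N-1-j)$ for $1\le j<n$. Hence, by convexity,
\begin{align*}
\sum_{j=1}^{n-1}B(jK)\le\int_{1/2}^{n-1/2}\frac{2\,dy}{N-1-y}=2\ln\frac{N-3/2}{M-n}.
\end{align*}
Since $N(N-3/2)^2\le M^3$, inequality \eqref{lower} gives $\mathcal R(\hat m)\ge x(1-x)^2\rho(K)$. The function $x(1-x)^2$ is concave on $[4/15,2/5]$, and its values $484/3375$ and $18/125$ at the endpoints both exceed $1/7$. \qed

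\subsection{Proof of Theorem \ref{t3}}

It is customary to tune SES by its past one-step forecast errors; see \citet{gijbels}. These errors measure performance on the trend seen so far, which may be much easier than the trend to come. We therefore compute them after adding a steep linear trend to the data. By order preservation, the result controls the worst case.

\emph{Step 1: the candidates.} For bounded $\psi\in\Psi$ and $N\ge2$, let $F(x_1,\dots,x_N)$ be the result of starting \eqref{scheme} at $x_1$ and updating it with $x_2,\dots,x_N$. The map $F$ is nondecreasing in each argument and commutes with adding a constant to all of them. Let $W(F,K)$ be the supremum of
\begin{align*}
\E\big[(m_t^\star-F(X_{t-N},\dots,X_{t-1}))^2\big]
\end{align*}
over trends with increments bounded by $K$. It does not depend on $t>N$.

Truncating the noise in the starting value at level $h$ changes $F$ by at most $(|\epsilon_{t-N}|-h)_+$, which tends to zero in $L^2$ as $h\to\infty$. After truncation, \eqref{mse} applies conditionally on the starting value as $N\to\infty$. Using it with $3K$ in place of $K$, we obtain $\inf_FW(F,3K)\le\rho(3K)^2$.

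The bounded members of $\Psi$ form a separable set in the supremum norm, and changing $\psi$ by at most $\zeta$ changes $F$ by at most $N\zeta$. So there is a sequence $F_1,F_2,\dots$, with window lengths $N_j$, which does not depend on $P$ and satisfies
\begin{align}\label{dense}
\inf_jW(F_j,3K)\le\rho(3K)^2\le9\rho(K)^2.
\end{align}

\emph{Step 2: validation on tilted data.} Let $X_i^\pm=X_i\pm2Ki$ and $\sigma^2=\E[\epsilon^2]$. For $N_j<n$ define
\begin{align*}
V_j=\frac1n\sum_{i=n+1}^{2n}\sum_\pm\Big(X_i^\pm-F_j(X^\pm_{i-N_j},\dots,X^\pm_{i-1})\Big)^2,\qquad A_j=\E[V_j]-2\sigma^2.
\end{align*}
The variable $\epsilon_i$ is centered and independent of the past. So $A_j$ is the time average of the sum of the two mean square errors of $F_j$ on the tilted series. We claim that
\begin{align}\label{sandwich}
W(F_j,K)\le A_j\le2W(F_j,3K).
\end{align}
The second inequality holds because the tilted trends have increments bounded by $3K$. For the first, fix the noise in a window, and let $Z^\pm$ be the errors of $F_j$ under linear trends with slopes $\pm K$. By order preservation, the error under any admissible trend lies between $Z^-$ and $Z^+$. Therefore
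\begin{align*}
W(F_j,K)\le\E[(Z^+)_+^2]+\E[(-Z^-)_+^2].
\end{align*}
The trend of $X^+$ has increments at least $K$, so the error on $X^+$ is at least $Z^+$. Likewise the error on $X^-$ is at most $Z^-$. This proves \eqref{sandwich}.

\emph{Step 3: selection.} Each square in $V_j$ has the form $(\epsilon_i-\epsilon_{i-N_j}+\chi_i)^2$. Here $\chi_i$ is a function of $\epsilon_{i-N_j},\dots,\epsilon_{i-1}$, bounded by a constant that depends only on $j$ and $K$. After subtracting $\epsilon_i^2+\epsilon_{i-N_j}^2$, these squares form an $N_j$-dependent sequence whose $L^2$ norms are at most $1+\sigma^2$ times such a constant. The sums of $\epsilon_i^2$ and of $\epsilon_{i-N_j}^2$ differ in only $2N_j$ terms. With $S=\frac4n\sum_{i=n+1}^{2n}(\epsilon_i^2-\sigma^2)$, it follows that
\begin{align*}
\E\big|V_j-\E[V_j]-S\big|\le\frac{c_j(1+\sigma^2)}{\sqrt n},
\end{align*}
where $c_j$ depends only on $j$ and $K$. Choose $J_n\to\infty$ so slowly that, for large $n$, we have $\max_{j\le J_n}N_j<n$ and $\sum_{j\le J_n}c_j\le n^{1/4}$.

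For large $t$ put $n=\lfloor t/3\rfloor$, let $\hat\jmath$ be the first minimizer of $V_j$ over $j\le J_n$, and define
\begin{align*}
\hat m_t=F_{\hat\jmath}(X_{t-N_{\hat\jmath}},\dots,X_{t-1}).
\end{align*}
For the remaining $t$ put $\hat m_t=0$. All candidate windows lie after time $2n$, so they are independent of $\hat\jmath$. As $S$ does not depend on $j$, \eqref{sandwich} gives
\begin{align*}
\E[e_t^2]\le\E[W(F_{\hat\jmath},K)]\le\E[A_{\hat\jmath}]\le2\min_{j\le J_n}W(F_j,3K)+\frac{2(1+\sigma^2)}{n^{1/4}}.
\end{align*}
By \eqref{dense}, $\mathcal R(\hat m)^2\le18\rho(K)^2$. The last assertion of the theorem follows from Theorem \ref{t2}, since $21\sqrt2<30$. \qed

\end{document}
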